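\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Improved Noise Tolerance for Large-Margin Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smooth boosting was introduced by Servedio to learn halfspaces of margin $\gamma$, up to error $\eps$ and under an arbitrary distribution, when a fraction $\Theta(\eps\gamma)$ of the examples is maliciously corrupted. Long and Servedio raised the tolerable noise rate by a factor $\sqrt{\log(1/\gamma)}$. Daniely, Linial and Shalev-Shwartz then proved that efficient kernel methods cannot gain more than a polylogarithmic factor. We give a polynomial-time algorithm that gains a factor $2^{(\log(1/\gamma))^c}$ for an absolute constant $c>0$, which exceeds every power of $\log(1/\gamma)$. The approximation ratio for agnostic learning of large-margin halfspaces improves by the same factor. The algorithm runs SmoothBoost with a new weak learner, which deletes a random data-dependent part of the space and averages the remaining examples.
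\end{abstract}

\section{Introduction}

\subsection{Smooth boosting and noise}

A boosting algorithm builds an accurate classifier from hypotheses that are only slightly better than guessing. It is \emph{smooth} if the distributions it gives to its weak learner never put much weight on any one example. Izdebski and de Wolf~\cite{IW} showed that this property makes Servedio's SmoothBoost~\cite{Ser} a good basis for quantum boosting. Among their closing questions they return to the problem for which SmoothBoost was designed: learning halfspaces with malicious noise. That problem is the subject of this paper.

The examples are pairs $(x,y)$, with $x$ in the unit ball of $\R^d$ and $y\in\{-1,1\}$. They come from an arbitrary unknown distribution, and some unit vector $w$ classifies them with \emph{margin} $\gamma$:
\[
y\ip{w}{x}\geq\gamma .
\]
An adversary replaces a fraction $\nu$ of the sample by examples of its choice. We want a hypothesis with error at most $\eps$ on the original distribution, in time $\poly(d,1/\gamma,1/\eps)$. How large can $\nu$ be?

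Suppose that a distribution $\mu$ on the sample gives the corrupted examples total weight $\eta$. Then the average $v=\E_\mu[yx]$ satisfies
\[
\|v\|\geq\ip{w}{v}\geq(1-\eta)\gamma-\eta .
\]
So the linear function $\ip{v}{x}$ correlates with the labels as long as $\eta\leq\gamma/4$. SmoothBoost increases the weight of an example by a factor at most $O(1/\eps)$. Together these facts give Servedio's noise rate
\begin{equation}\label{eq:servedio}
\nu=\Omega(\eps\gamma).
\end{equation}

\subsection{Tolerating more noise}

Averaging fails when $\eta$ reaches $\gamma$, because a corrupted example can contribute $-1$ where a clean one contributes only $\gamma$. Long and Servedio~\cite{LS} used a different weak learner to obtain
\begin{equation}\label{eq:longservedio}
\nu=\Omega\left(\eps\gamma\sqrt{\log(1/\gamma)}\right).
\end{equation}
To our knowledge this is the best published rate in terms of $\eps$ and $\gamma$.

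The same problem arises in \emph{agnostic} learning. There the labels are arbitrary, and the learner's error is compared with $\opt_\gamma$, the smallest probability with which a halfspace fails to have margin $\gamma$. Hinge-loss minimization achieves approximation ratio $O(1/\gamma)$. Eq.~\eqref{eq:longservedio} improves this by a factor $\sqrt{\log(1/\gamma)}$, as does a kernel method of Birnbaum and Shalev-Shwartz~\cite{BS}.

There is a barrier to going much further. Daniely, Linial and Shalev-Shwartz~\cite{DLS} studied generalized linear methods, which minimize a convex loss over a space of functions fixed in advance. Kernel SVMs and polynomial regression are examples. They proved that every efficient method of this kind has approximation ratio
\begin{equation}\label{eq:barrier}
\Omega\left(\frac{1/\gamma}{\mathrm{polylog}(1/\gamma)}\right).
\end{equation}
This left open whether Eq.~\eqref{eq:servedio} is optimal, up to logarithms, for all efficient algorithms.

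\subsection{Our results}

We show that it is not. There is an absolute constant $c>0$ and a polynomial-time algorithm that tolerates malicious noise of rate
\begin{equation}\label{eq:ours}
\nu=\eps\gamma\cdot 2^{(\log(1/\gamma))^c}
\end{equation}
for all sufficiently small $\gamma$ (Theorem~\ref{th:main}). In the agnostic setting it gives approximation ratio
\[
O\left(\frac{1/\gamma}{2^{(\log(1/\gamma))^c}}\right)
\]
(Corollary~\ref{cor:agnostic}). By Eq.~\eqref{eq:barrier}, generalized linear methods are therefore not optimal among efficient algorithms for large-margin classification, even up to polylogarithmic factors. The proof also improves the lower bound on the margin rigidity of Hadamard matrices (Corollary~\ref{cor:rigidity}).

Our weak learner chooses a random region $\cR$, without looking at the labels, and computes the average $\E_\mu[yx\one_\cR(x)]$. We do not argue that $\cR$ is likely to avoid the noise. We show instead that the adversary cannot make the average small in almost all regions at once. There are three ingredients:
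\begin{itemize}
\item The most harmful examples are those with large $|\ip{w}{x}|$. After a linear change of coordinates, almost all of them are covered by a sequence of small cells, with $|\ip{w}{x}|=O(1/\sqrt{k})$ for the examples assigned to the $k$th cell.
\item We surround each cell by nested neighborhoods, defined through the Green's function of a random walk on the cells. The cell of an example then nearly determines which neighborhoods contain it.
\item We construct a low-degree polynomial in the indicators of these neighborhoods. It equals 1 outside all of them, nearly vanishes on the first cells, and is only $O(k^{1/6})$ on the $k$th. Reweighting by its square suppresses the noise. This reweighting depends on $w$, but it is essentially a signed mixture of our random regions.
\end{itemize}
The algorithm is classical, and its hypothesis is not a halfspace. The constant $c$ from our proof is very small, so the improvement is asymptotic. We do not reach noise rate $\eps\gamma^{1-\Omega(1)}$.

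\subsection{Related work}

Malicious noise was introduced by Valiant~\cite{Val} and studied by Kearns and Li~\cite{KL}. The closest results to ours are those of \cite{Ser,LS,BS,DLS} discussed above, and our reduction to weak learning is the one in~\cite{Ser,LS}. Diakonikolas, Kane and Manurangsi~\cite{DKM} give trade-offs between time and approximation ratio for learners that must output a halfspace. Much more noise can be tolerated under assumptions on the distribution; see for instance~\cite{ABL,Shen}. For disjunctions, restricting to data-dependent regions was used by Awasthi, Blum and Sheffet~\cite{ABS}, and by Diakonikolas, Kane and Ren~\cite{DKR} to improve on polynomial regression.

Our polynomial is a substitute for the NOR of $q$ bits, whose pointwise approximation needs degree $\Omega(\sqrt q)$~\cite{NS}. Its construction uses two known ideas. One is to thin out the variables at many scales, as in probabilistic polynomials for OR~\cite{BRS,Tar}. The other is to identify a member of a short list from a few coordinates, as in population recovery~\cite{WY}, where distant members of the list are also treated separately from nearby ones~\cite{LZ,DST}. What we need in addition is a bound on the polynomial that deteriorates slowly along an arbitrarily long list.

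\section{Preliminaries}

Logarithms are to base 2, and running time counts arithmetic operations on real numbers. For $z\in\{0,1\}^I$ and $J\subseteq I$, write $z^J=\prod_{i\in J}z_i$. The norm of a multilinear polynomial $Z=\sum_J a_Jz^J$ is $\|Z\|_1=\sum_J|a_J|$. It bounds $|Z(z)|$ and is submultiplicative.

\subsection{Learning with noise}

Let $\cD$ be a distribution on pairs $(x,y)$ with $\|x\|\leq1$ and $y\in\{-1,1\}$. The error of a hypothesis $h$ is $\Pr_\cD[h(x)\neq y]$, and
\[
\opt_\gamma(\cD)=\min_{\|w\|\leq1}\Pr_\cD[y\ip{w}{x}<\gamma].
\]

\begin{definition}
A $\nu$-corrupted sample of size $m$ is obtained by drawing $m$ independent examples from $\cD$ and letting an adversary, who sees all of them, replace at most $\nu m$ of them.
\end{definition}

In the malicious noise model of rate $\nu$, each example is handed to the adversary independently with probability $\nu$. The result is a $2\nu$-corrupted sample except with probability $e^{-\nu m/3}$. We may assume that the replacements lie in the unit ball, since the learner can replace any other point by~$0$.

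\subsection{Boosting and generalization}

We use the following two results as black boxes.

\begin{theorem}[Servedio~\cite{Ser}; see also Section~3 of~\cite{IW}]\label{th:smooth}
Let $\kappa\in(0,1)$ and $\xi\in(0,1/2)$. On a sample of size $m$, SmoothBoost only produces distributions that give each example weight at most $1/(\kappa m)$. Suppose each of these is answered by a hypothesis with error at most $1/2-\xi$ under that distribution. Then SmoothBoost stops after $O(1/(\kappa\xi^2))$ rounds, and the majority vote of the hypotheses errs on fewer than $\kappa m$ examples.
\end{theorem}

\begin{theorem}[Baum and Haussler~\cite{BH}, with the VC theorem]\label{th:vc}
A fixed feedforward architecture of linear threshold gates with $k$ real parameters defines a class of VC-dimension $O(k\log k)$. Hence $\poly(k,1/\eps,\log(1/\delta))$ independent examples suffice to ensure, with probability at least $1-\delta$, that every hypothesis in the class has error within $\eps/2$ of its empirical error.
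\end{theorem}

\section{A polynomial for a list of patterns}\label{sec:poly}

This section is purely combinatorial. Let $n$ be a large integer, let $q\leq2^n$, and put
\[
I=[q]\times\{0,1,\ldots,2n\}.
\]
In our application, the bit $z_{j,r}$ says whether a point lies in the $r$th neighborhood of the $j$th cell. For each $j$ we will know the first $r$ with $z_{j,r}=1$ only up to an error of one. The next definition describes this situation.

\begin{definition}
A set $P\subseteq I$ is a \emph{pattern} if $(j,r)\in P$ and $r<2n$ imply $(j,r+1)\in P$. A string $z\in\{0,1\}^I$ \emph{fits} $P$ if its support is contained in $P$, and $z_{j,r+1}=1$ for all $(j,r)\in P$ with $r<2n$.
\end{definition}

Unions and intersections of patterns are patterns. For $\alpha\in\R_{\geq0}^I$ write $\alpha(P)=\sum_{i\in P}\alpha_i$ and
\[
F_\alpha(z)=e^{-\ip{\alpha}{z}}.
\]
Call $\alpha$ \emph{admissible} if $\alpha_{j,r}\leq2\alpha_{j,r+1}$ for all $j$ and all $r<2n$, and $\sum_j\alpha_{j,2n}\leq1$. For admissible $\alpha$ the definitions give
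\begin{equation}\label{eq:fit}
\alpha(P)\leq2\ip{\alpha}{z}+1\qquad\text{whenever $z$ fits $P$.}
\end{equation}

We will approximate $F_\alpha$ by a polynomial. This is easy if the total weight $\alpha(I)$ is small. The following claim reduces the total weight by a power. Its error is tiny on strings that fit a listed pattern, and on all other strings it is at most a small power of the allowed list size.

\begin{claim}\label{cl:stage}
Let $s\geq5$, $W=s^{64}$, and $\log W\leq M\leq s$. Let $\alpha$ be admissible with $\alpha(I)\leq W$, and let $\mathcal P$ be a set of at most $2^M$ patterns. Then on $\{0,1\}^I$ we can write
\[
F_\alpha(z)=\sum_v a_v z^{J_v}F_{\beta_v}(z)+\Delta(z)
\]
with the following properties.
\begin{enumerate}[(i)]
\item Each $\beta_v$ is admissible, and $\beta_v(I)\leq W^{127/128}$.
\item Each $|J_v|\leq M$, and $\sum_v|a_v|\leq2^{2M}$.
\item $\Delta(0)=0$, and $|\Delta(z)|\leq2^{M/10}$ for all $z$.
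\item If $z$ fits a pattern in $\mathcal P$, then $|\Delta(z)|\leq2^{M/10-s}$.
\end{enumerate}
\end{claim}

\begin{proof}
For a pattern $U$, let $\alpha_U$ equal $\alpha$ on $U$ and $\alpha/s$ outside $U$. This vector is admissible, because the factor multiplying $\alpha_{j,r}$ is at most 1 and is nondecreasing in $r$. Fix a linear order $\prec$ on $I$ in which $(j,r+1)\prec(j,r)$. Its initial segments are patterns.

Call $P\in\mathcal P$ \emph{small} if $\alpha(P)\leq s^3$. For $J\subseteq I$, let $\cF_J$ be the set of small patterns containing $J$, and define
\[
H_J=\{i\in I:\ |\cF_{J\cup\{i\}}|>s^{-60}|\cF_J|\}.
\]
The set $H_J$ is a pattern, and it is empty if $\cF_J$ is empty. Double counting gives
$\sum_i\alpha_i|\cF_{J\cup\{i\}}|=\sum_{P\in\cF_J}\alpha(P)\leq s^3|\cF_J|$. Hence in all cases
\begin{equation}\label{eq:heavy}
\alpha(H_J)\leq s^{63}.
\end{equation}

\emph{The expansion.} We build a tree whose nodes are terms $az^JF_{\alpha_U}$, with $U$ a pattern. The root is $F_\alpha$, so it has $a=1$, $J=\emptyset$ and $U=I$. To expand a node, define for each $i\in U\setminus H_J$
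\[
U_i=(U\cap H_J)\cup\{i'\in U:i'\prec i\},\qquad b_i=1-e^{-(1-1/s)\alpha_i}\in[0,\alpha_i].
\]
Then $U_i$ is a pattern and $F_{\alpha_{U_i\cup\{i\}}}=(1-b_iz_i)F_{\alpha_{U_i}}$. Telescoping in the order $\prec$ gives
\begin{equation}\label{eq:expand}
az^JF_{\alpha_U}=az^JF_{\alpha_{U\cap H_J}}+\sum_{i\in U\setminus H_J}(-ab_i)z^{J\cup\{i\}}F_{\alpha_{U_i}}.
\end{equation}
The first term on the right is \emph{kept}, and becomes one of the terms $a_vz^{J_v}F_{\beta_v}$. The other terms are the children of the node. A child is \emph{discarded} if $\cF_{J\cup\{i\}}$ is empty, and is expanded otherwise. The root is always expanded. Let $\Delta$ be the sum of the discarded terms.

Passing to a child divides $|\cF_J|$ by at least $s^{60}$. So expanded nodes have depth at most
\[
g=\left\lfloor\frac{M}{60\log s}\right\rfloor,
\]
and discarded nodes have depth between 1 and $g+1$. Our assumptions imply $g\geq1$ and $g+1\leq M\leq s$. A node at depth $u$ is determined by its sequence of choices $i_1,\ldots,i_u$, and its coefficient satisfies $|a|\leq\alpha_{i_1}\cdots\alpha_{i_u}$. Thus for every $X\subseteq I$,
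\begin{equation}\label{eq:mass}
\sum_{\text{nodes at depth $u$ with }J\subseteq X}|a|\leq\alpha(X)^u.
\end{equation}

\emph{The kept terms.} By Eq.~\eqref{eq:heavy}, the total weight of $\alpha_{U\cap H_J}$ is at most $W/s+s^{63}=2s^{63}\leq W^{127/128}$. This proves (i). For every expanded node other than the root, $J$ is contained in a small pattern. Applying Eq.~\eqref{eq:mass} to each small pattern gives
\[
\sum_v|a_v|\leq1+2^M\sum_{u=1}^g s^{3u}\leq2^{M+1}s^{3g}\leq2^{2M}.
\]
Since $|J_v|\leq g$, this proves (ii).

\emph{The discarded terms.} These all have $J\neq\emptyset$, so $\Delta(0)=0$. Fix $z$ and put $\lambda=\ip{\alpha}{z}$. Every $F_{\alpha_U}(z)$ is at most $e^{-\lambda/s}$. For $1\leq u\leq s$ we also have $\lambda^ue^{-\lambda/(2s)}\leq(2su/e)^u\leq s^{2u}$. Applying Eq.~\eqref{eq:mass} to the support of $z$ gives
\begin{equation}\label{eq:error}
|\Delta(z)|\leq\sum_{u=1}^{g+1}\lambda^ue^{-\lambda/s}\leq s^{6g}e^{-\lambda/(2s)}\leq2^{M/10}e^{-\lambda/(2s)}.
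\end{equation}
This proves (iii). Finally, suppose $z$ fits $P\in\mathcal P$. If $P$ is small, then $z^J=1$ implies $P\in\cF_J$, so every discarded term vanishes at $z$. If $P$ is not small, then Eq.~\eqref{eq:fit} gives $\lambda\geq(s^3-1)/2\geq2s^2$, and Eq.~\eqref{eq:error} gives (iv).
\end{proof}

We now apply this claim repeatedly. Each stage lists many more patterns than the previous one, to pay for the coefficients accumulated so far. The value of $M$ therefore grows geometrically. This is affordable because there are only $O(\log n)$ stages.

\begin{theorem}\label{th:poly}
There is a constant $C\geq1$ such that the following holds for all sufficiently large $n$. For every finite sequence of patterns $P_1,P_2,\ldots$, there is a multilinear polynomial $Z$ of degree at most $n^C$, with $\|Z\|_1\leq2^{n^C}$, such that:
\begin{enumerate}[(a)]
\item $Z(0)=1$.
\item If $z$ fits $P_k$, then $|Z(z)|\leq4k^{1/6}$.
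\item If $z$ fits $P_k$ with $k\leq2^n$, and $z_{j,0}=1$ for some $j$, then $|Z(z)|\leq2^{-n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start with $F_\alpha$ for $\alpha_{j,r}=2n\cdot2^{-r}$. This $\alpha$ is admissible, and $\alpha(I)\leq4n2^n\leq2^{2n}$. For $u\geq1$ define
\[
\log W_u=2n(127/128)^{u-1},\qquad s_u=W_u^{1/64},\qquad M_u=2n\cdot60^{u-1}.
\]
Let $u^*=1+\lceil128\ln(2n)\rceil$ and $L=M_{u^*}$. Then $120n\leq L\leq n^{O(1)}$ and $W_{u^*}\leq2$.

Perform stages $u=1,2,\ldots$ for as long as $s_u\geq L$. There are fewer than $u^*$ of them. At the start of stage $u$ we have a linear combination of terms $z^JF_\beta$, with $\beta$ admissible and $\beta(I)\leq W_u$. Apply Claim~\ref{cl:stage} to every $F_\beta$, with parameters $s_u,M_u$ and the set $\{P_k:k\leq2^{M_u}\}$, and drop the error terms. The claim applies because $\log W_u\leq M_u\leq L\leq s_u$.

At the start of stage $u$, the absolute values of the coefficients sum to at most
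\[
2^{2(M_1+\cdots+M_{u-1})}\leq2^{2M_u/59}.
\]
Since $2/59+1/10<1/6$, this stage changes the value at any $z$ by at most $2^{M_u/6}$. If $z$ fits $P_k$ with $k\leq2^{M_u}$, it changes the value by at most $2^{M_u/6-L}\leq2^{-L/2}$.

After the last stage, the coefficients have absolute sum at most $2^L$, and every term has $|J|\leq L$ and $\beta(I)\leq L^{64}$. Expand each
\[
F_\beta(z)=\prod_i\left(1-(1-e^{-\beta_i})z_i\right)
\]
and drop the monomials of degree above $6L^{64}$. The degree-$u$ part of this product has norm at most $L^{64u}/u!\leq(eL^{64}/u)^u$. So the retained part has norm at most $e^{L^{64}}$, and the dropped part has norm at most $2^{-6L^{64}}$. Let $Z$ be the resulting polynomial. Its degree and $\log\|Z\|_1$ are both at most $7L^{64}$, which is at most $n^C$ for a suitable $C$.

No step changed the value at $0$, which proves (a). Suppose $z$ fits $P_k$. The stages with $2^{M_u}\geq k$, together with the final truncation, change the value at $z$ by at most
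\[
u^*2^{-L/2}+2^{L-6L^{64}}\leq2^{-n-1}.
\]
The stages with $2^{M_u}<k$ change it by at most $\sum_{u:2^{M_u}<k}2^{M_u/6}\leq2k^{1/6}$. As $0\leq F_\alpha\leq1$, this proves (b). In the situation of (c) there are no stages of the second kind, and $F_\alpha(z)\leq e^{-2n}$.
\end{proof}

\section{Smooth boosting with more noise}

Let $C$ be the constant of Theorem~\ref{th:poly}, and put $\ell=\log(1/\gamma)$. Throughout this section $\gamma$ is below a sufficiently small absolute constant, and $o(1)$ refers to $\gamma\to0$, uniformly in everything else. We use the parameters
\begin{gather*}
n=\lfloor\ell^{1/(5C)}\rfloor,\qquad D=n^C,\qquad \eta=\gamma2^{n/7},\qquad V=2^{\lceil\sqrt\ell\rceil},\\
N=\lceil V^2/\eta\rceil,\qquad\Lambda=V^{10},\qquad p=\Lambda^{-2n-1}.
\end{gather*}
Here $\eta$ is the amount of noise that the weak learner will tolerate. Since $n\leq D\leq\ell^{1/5}$,
\begin{equation}\label{eq:scales}
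2^{D}=V^{o(1)}\qquad\text{and}\qquad(2/p)^{2D}=2^{O(\ell^{9/10})}=\gamma^{-o(1)}.
\end{equation}

\subsection{Choosing a random region}

Let $\mu$ be an explicitly given distribution on finitely many labeled examples in the unit ball. For $\cR\subseteq\R^d$, write $\mu(\cR)=\Pr_\mu[x\in\cR]$ and
\[
v_\cR=\E_\mu[yx\one_\cR(x)].
\]
Algorithm~\ref{alg:region} chooses the region. It takes polynomial time and does not read the labels.

\begin{algorithm}[ht]
\caption{RandomRegion}\label{alg:region}
\begin{algorithmic}[1]
\Require A distribution $\mu$ on finitely many examples, and the margin $\gamma$.
\Ensure A region $\cR\subseteq\R^d$.
\State\label{st:coin} With probability $1/2$, \textbf{return} $\R^d$.
\State Compute $\Sigma=\E_\mu[xx^\top]$ and $A=(\mathrm{Id}+\Sigma/\eta)^{-1}$.
\State Draw \emph{landmarks} $u_1,\ldots,u_N$ independently from the $x$-marginal of $\mu$.
\State Define the \emph{cells} $B_j=\{x:|u_j^\top Ax|\geq1/V\}$ and the matrix $K_{jj'}=\mu(B_j\cap B_{j'})/(2\eta V^7)$.
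\State\label{st:abort} If some row of $K$ sums to more than $1/2$, \textbf{return} $\R^d$.
\State Compute $G=(\mathrm{Id}-K)^{-1}$, and let $f_j(x)=\sum_{j'}G_{jj'}\one_{B_{j'}}(x)$.
\State For $j\in[N]$ and $0\leq r\leq2n$, let $z_{j,r}(x)=\one[f_j(x)\geq\Lambda^{-r}]$.
\State Mark each pair $(j,r)$ independently with probability $p$.
\State \textbf{return} $\cR=\{x:z_{j,r}(x)=0\text{ for all marked }(j,r)\}$.
\end{algorithmic}
\end{algorithm}

For the analysis, fix $w$ with $\|w\|\leq1$ and put $t(x)=\ip{w}{x}$. Call an example \emph{bad} if $yt(x)<\gamma$. In Claims~\ref{cl:geometry}--\ref{cl:reweight} we assume that the bad examples have weight at most $\eta$, and that plain averaging fails: $\|\E_\mu[yx]\|<\gamma$. We also condition on getting past Step~\ref{st:coin}.

Write $\|u\|_A=\sqrt{u^\top Au}$, which is at most $\|u\|$. Call $u$ and $x$ \emph{neighbors} if $|u^\top Ax|\geq1/V$.

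\begin{claim}\label{cl:geometry}
Every $u\in\R^d$ satisfies $|t(u)|\leq2\|u\|_A$. If $\|u\|\leq1$, then the neighbors of $u$ have weight at most $\eta V^2$.
\end{claim}

\begin{proof}
We have $|t|\leq1$ on the examples, and $|t|=yt$ on those that are not bad. Hence
\[
\E_\mu[t^2]\leq\E_\mu|t|\leq\E_\mu[yt]+2\eta\leq\gamma+2\eta\leq3\eta .
\]
So $w^\top A^{-1}w=\|w\|^2+\E_\mu[t^2]/\eta\leq4$, and Cauchy--Schwarz gives the first statement. Since $\Sigma\preceq\eta A^{-1}$, we have $\E_\mu[(u^\top Ax)^2]=u^\top A\Sigma Au\leq\eta\|u\|_A^2$. Markov's inequality gives the second.
\end{proof}

\begin{claim}\label{cl:rows}
The algorithm returns in Step~\ref{st:abort} with probability $o(1)$.
\end{claim}

\begin{proof}
Fix $j$ and $u_j$. The variables $X_{j'}=\mu(B_j\cap B_{j'})/(\eta V^2)$ lie in $[0,1]$, and those with $j'\neq j$ are independent. The neighbor relation is symmetric, so a fixed example lies in $B_{j'}$ with probability at most $\eta V^2$. Hence $\sum_{j'\neq j}X_{j'}$ has mean at most $N\eta V^2\leq2V^4$.

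Row $j$ of $K$ sums to more than $1/2$ only if this sum exceeds $V^5-1$. That is more than six times the mean, so by the Chernoff bound it has probability at most $2^{1-V^5}$. A union bound over the $N\leq2^{2\ell}$ rows completes the proof.
\end{proof}

Next we cover the examples on which $|t|$ is large. The cover depends on $w$ and is used only in the analysis. Put $\theta=\sqrt{8/V}$.

\begin{claim}\label{cl:cover}
With probability at least $3/4$ over the landmarks, there are distinct indices $j_1,\ldots,j_b$, with $b\leq V$, such that the following holds outside a set of weight at most $4\eta/V$. Every $x$ with $|t(x)|\geq\theta$ has a $k$ for which
\[
x\in B_{j_k}\qquad\text{and}\qquad|t(x)|\leq\sqrt{8/k}.
\]
\end{claim}

\begin{proof}
Consider this greedy procedure on a finite set of points. Go through the points with $|t|\geq\theta$ in order of decreasing $|t|$, breaking ties by a fixed order. Select a point if it is not a neighbor of any point selected earlier.

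Let $x_1,x_2,\ldots$ be the selected points, and let $\sigma_i$ be the sign of $t(x_i)$. By Claim~\ref{cl:geometry},
\[
k|t(x_k)|\leq t\Big(\sum_{i\leq k}\sigma_ix_i\Big)\leq2\Big\|\sum_{i\leq k}\sigma_ix_i\Big\|_A\leq2\sqrt{k+k^2/V}.
\]
Thus $t(x_k)^2\leq4/k+4/V$. Since also $t(x_k)^2\geq8/V$, we obtain $k\leq V$ and $t(x_k)^2\leq8/k$.

Run the procedure on the landmarks, and let $j_1,\ldots,j_b$ index the selected points. Call $x$ \emph{uncovered} if $|t(x)|\geq\theta$ and $x$ has no selected neighbor $u$ with $|t(u)|\geq|t(x)|$. It suffices to bound the weight of the uncovered points.

A point with $|t(x)|\geq\theta$ has $\|x\|_A^2\geq2/V$, so it is its own neighbor. Therefore no landmark is uncovered. Draw one more point $u_0$ from $\mu$. If it is uncovered, then it occurs only once among $u_0,\ldots,u_N$, and the procedure selects it when run on these $N+1$ points. At most $V$ of the $N+1$ indices have this property. By symmetry, the expected weight of the uncovered points is at most $V/(N+1)\leq\eta/V$. Now apply Markov's inequality.
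\end{proof}

\subsection{The weak learner}

With probability at least $1/2$, the landmarks pass Step~\ref{st:abort} and satisfy the conclusion of Claim~\ref{cl:cover}. Fix such landmarks.

The matrix $G=\sum_{u\geq0}K^u$ is nonnegative. Its diagonal entries are at least 1, its row sums are at most 2, and $GK\leq G$ entrywise. Consequently, for all $j$ and $j'$,
\begin{equation}\label{eq:green}
\E_\mu[f_j]\leq2\eta V^2,\qquad f_j\geq G_{jj'}\text{ on }B_{j'},\qquad\E_\mu[f_j\one_{B_{j'}}]=2\eta V^7(GK)_{jj'}\leq2\eta V^7G_{jj'}.
\end{equation}
The last two bounds say that $f_j$ is within a factor $\Lambda$ of $G_{jj'}$ on the cell $B_{j'}$, apart from a set of very small weight. This allows us to apply Section~\ref{sec:poly}.

Let $z(x)$ be the string of all the bits $z_{j,r}(x)$, and let $|z(x)|$ be its Hamming weight. The probability that $x$ belongs to the random region is $\rho(x)=(1-p)^{|z(x)|}$.

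\begin{claim}\label{cl:reweight}
There is a polynomial $Z$ of degree at most $D$, with $\|Z\|_1\leq2^D$, such that
\[
\E_\mu\left[y\,t(x)\,\rho(x)\,Z(z(x))^2\right]\geq\gamma/2 .
\]
\end{claim}

\begin{proof}
Renumber the landmarks so that $j_k=k$ for $k\leq b$. Let $q=\min(b,2^n)$ and $I=[q]\times\{0,\ldots,2n\}$. For each $k\leq b$ define the pattern
\[
P_k=\{(j,r)\in I:G_{jk}\geq\Lambda^{-r-1}\}.
\]
Let $Z$ be the polynomial given by Theorem~\ref{th:poly} for $P_1,\ldots,P_b$. It depends only on the bits indexed by $I$.

Call $x$ \emph{exceptional} if it lies in the set excluded in Claim~\ref{cl:cover}, or if $x\in B_k$ and $f_j(x)>\Lambda G_{jk}$ for some $j,k\leq b$. By Eq.~\eqref{eq:green} and Markov's inequality, each pair $j,k$ contributes weight at most $2\eta V^7/\Lambda$. (If $G_{jk}=0$, it contributes weight zero.) So the exceptional points have total weight at most
\[
4\eta/V+2\eta V^9/\Lambda=6\eta/V.
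\]
If $k\leq b$ and $x\in B_k$ is not exceptional, then $G_{jk}\leq f_j(x)\leq\Lambda G_{jk}$ for all $j\leq q$. The upper bound shows that $z_{j,r}(x)=1$ implies $(j,r)\in P_k$. The lower bound shows that $(j,r)\in P_k$ with $r<2n$ implies $z_{j,r+1}(x)=1$. Thus the restriction of $z(x)$ to $I$ fits $P_k$.

\emph{The bad examples.} We use $\rho\leq1$ and split them into three groups.
\begin{itemize}
\item The exceptional ones contribute at most $(6\eta/V)2^{2D}$ in absolute value.
\item Those with $|t(x)|<\theta$ contribute at most $\eta\theta2^{2D}$.
\item For each remaining one, take $k$ as in Claim~\ref{cl:cover}. If $k\leq2^n$, then $f_k(x)\geq G_{kk}\geq1$, so $z_{k,0}(x)=1$, and Theorem~\ref{th:poly}(c) gives $|t|Z^2\leq2^{-2n}$. If $k>2^n$, then Theorem~\ref{th:poly}(b) gives
\[
|t|Z^2\leq\sqrt{8/k}\cdot16k^{1/3}\leq46\cdot2^{-n/6}.
\]
So this group contributes at most $46\eta2^{-n/6}$.
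\end{itemize}
By $\eta=\gamma2^{n/7}$ and Eq.~\eqref{eq:scales}, each of the three contributions is $o(\gamma)$.

\emph{The other examples.} Each of these satisfies $yt\rho Z^2\geq\gamma\rho Z^2\geq0$. By Eq.~\eqref{eq:green}, any one bit $z_{j,r}(x)$ equals 1 with probability at most $2\eta V^2\Lambda^{2n}=\gamma^{1-o(1)}$. Since $|I|=\gamma^{-o(1)}$, all the bits indexed by $I$ vanish with probability $1-o(1)$, and then $Z=1$. Moreover,
\[
\E_\mu[1-\rho]\leq p\,\E_\mu|z(x)|\leq p\cdot N(2n+1)\cdot2\eta V^2\Lambda^{2n}\leq4(2n+1)V^{-6}=o(1).
\]
The bad examples have weight $o(1)$, so the others contribute at least $(1-o(1))\gamma$.
\end{proof}

The learner cannot compute $Z$, because it does not know $w$. However, the existence of $Z$ already forces a random region to be useful.

\begin{theorem}\label{th:weak}
Suppose $\Pr_\mu[y\ip{w}{x}<\gamma]\leq\eta$ for some $w$ with $\|w\|\leq1$. Then the region returned by Algorithm~\ref{alg:region} satisfies
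\[
\E\|v_\cR\|\geq\gamma^{1+o(1)}\geq4\gamma^2 .
\]
\end{theorem}

\begin{proof}
If $\|\E_\mu[yx]\|\geq\gamma$, then Step~\ref{st:coin} alone gives $\E\|v_\cR\|\geq\gamma/2$. Otherwise, with probability at least $1/4$, the algorithm gets past Step~\ref{st:coin} and draws landmarks for which Claim~\ref{cl:reweight} holds. Fix such landmarks.

For $i=(j,r)$, let $\omega_i\in\{0,1\}$ indicate whether $i$ is marked. Then $\one_\cR(x)=\prod_i(1-\omega_iz_i(x))$. For a bit $z_i$ we have
\[
\E[1-\omega_iz_i]=(1-p)^{z_i},\qquad\E[(1-\omega_i/p)(1-\omega_iz_i)]=z_i(1-p)^{z_i}.
\]
Write $Z^2=\sum_Ja_Jz^J$ in multilinear form, and define
\[
\psi(\omega)=\sum_Ja_J\prod_{i\in J}(1-\omega_i/p).
\]
Then $|\psi|\leq(2/p)^{2D}$. Because the marks are independent, every $x$ satisfies
\[
\E_\omega[\psi(\omega)\one_\cR(x)]=\rho(x)Z(z(x))^2 .
\]
Multiply by $yt(x)$, average over $\mu$, and use Claim~\ref{cl:reweight}:
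\[
\gamma/2\leq\E_\omega[\psi(\omega)\ip{w}{v_\cR}]\leq(2/p)^{2D}\,\E_\omega\|v_\cR\|.
\]
The theorem now follows from Eq.~\eqref{eq:scales}.
\end{proof}

Since $\|v_\cR\|\leq1$, one run of Algorithm~\ref{alg:region} yields $\|v_\cR\|\geq2\gamma^2$ with probability at least $2\gamma^2$. The weak learner repeats the algorithm until this happens. It then takes
\[
\phi(x)=\one_\cR(x)\ip{v_\cR}{x}/\|v_\cR\|,
\]
which lies in $[-1,1]$ on the unit ball and has $\E_\mu[y\phi(x)]=\|v_\cR\|$. For $\tau$ uniform in $[-1,1]$, the expectation of $\mathrm{sign}(\phi(x)-\tau)$ is $\phi(x)$. So some threshold $\tau$, which can be found by sorting, gives a hypothesis
\begin{equation}\label{eq:hyp}
h(x)=\mathrm{sign}(\phi(x)-\tau)\qquad\text{with}\qquad\Pr_\mu[h(x)\neq y]\leq1/2-\gamma^2 .
\end{equation}

\subsection{Boosting the weak learner}

Running SmoothBoost with this weak learner gives our main result.

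\begin{theorem}\label{th:main}
There are absolute constants $c,\gamma_0>0$ and a randomized algorithm with the following property. Let $0<\gamma\leq\gamma_0$ and $\eps,\delta\in(0,1)$, and put
\[
\nu=\eps\gamma\cdot2^{(\log(1/\gamma))^c}.
\]
Let $\cD$ be any distribution on labeled examples in the unit ball of $\R^d$ with $\opt_\gamma(\cD)\leq\nu$. Given a $2\nu$-corrupted sample of size $\poly(d,1/\gamma,1/\eps,\log(1/\delta))$, the algorithm runs in polynomial time and, with probability at least $1-\delta$, outputs a hypothesis with error at most $\eps$ under $\cD$. In particular, it learns halfspaces of margin $\gamma$ with malicious noise of rate $\nu$.
\end{theorem}

\begin{proof}
Take $c=1/(6C)$, and take $\gamma_0$ small enough that $16\nu/\eps\leq\eta\leq1$. Let $w$ attain $\opt_\gamma(\cD)$, and let $m$ be the sample size. Except with probability $e^{-\nu m/3}$, at most $2\nu m$ of the original examples are bad for $w$. So at most $4\nu m$ examples of the corrupted sample are bad.

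Run SmoothBoost with $\kappa=\eps/4$ and $\xi=\gamma^2$. By Theorem~\ref{th:smooth}, every distribution it produces gives the bad examples weight at most $4\nu/\kappa\leq\eta$. Hence the weak learner can supply a hypothesis as in Eq.~\eqref{eq:hyp} in each of the at most $T=O(1/(\eps\gamma^4))$ rounds. If we allow $O(\gamma^{-2}\log(T/\delta))$ runs of Algorithm~\ref{alg:region} per round, then all rounds succeed except with probability $\delta/3$. The final majority vote errs on fewer than $\eps m/4$ examples of the corrupted sample. It therefore errs on at most $(\eps/4+2\nu)m\leq\eps m/2$ examples of the original sample.

It remains to bound the complexity of the hypothesis. Each $\one_{B_j}$ is the sum of two threshold gates on $x$. Each $z_{j,r}$ is a threshold gate on these $2N$ gates, and $\one_\cR$ is a threshold gate on the $z_{j,r}$. Two more gates compute $h$ from $\one_\cR$ and $x$. So the majority vote belongs to a fixed architecture with $O(TN(d+nN))$ parameters, a number that does not depend on $m$. By Theorem~\ref{th:vc}, a polynomial $m$ ensures that its error is at most $\eps$, except with probability $\delta/3$. As $\nu\geq\eps\gamma$, a polynomial $m$ also ensures $e^{-\nu m/3}\leq\delta/3$.
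\end{proof}

\begin{corollary}\label{cor:agnostic}
Let $\gamma\leq\gamma_0$. Given independent examples from any $\cD$, one can find in time $\poly(d,1/\gamma,1/\eps,\log(1/\delta))$ a hypothesis that, with probability at least $1-\delta$, has error at most
\[
\frac{2}{\gamma\cdot2^{(\log(1/\gamma))^c}}\,\opt_\gamma(\cD)+\eps .
\]
\end{corollary}

\begin{proof}
Put $\eps^*=\opt_\gamma(\cD)/(\gamma2^{\ell^c})$. We may assume $2\eps^*<1$. Run the algorithm of Theorem~\ref{th:main} with each target error $\eps/2,\eps,2\eps,\ldots$ below 1. The first target that is at least $\eps^*$ satisfies the assumption of the theorem, and it is at most $\max(\eps/2,2\eps^*)$. Use fresh examples to choose an output whose error is within $\eps/2$ of the best.
\end{proof}

Because Algorithm~\ref{alg:region} ignores the labels, it also yields a lower bound. Linial and Shraibman~\cite{LSh} asked how many entries of a sign matrix must be changed before it can be realized with margin $\gamma$. For Hadamard matrices their bound is an $\Omega(\gamma)$ fraction.

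\begin{corollary}\label{cor:rigidity}
Let $H$ be an $m\times m$ Hadamard matrix, and let $m^{-1/4}\leq\gamma\leq\gamma_0$. For all vectors $x_1,\ldots,x_m,w_1,\ldots,w_m$ of norm at most 1, the fraction of entries with $H_{ij}\ip{x_i}{w_j}<\gamma$ is greater than $\gamma\cdot2^{(\log(1/\gamma))^c}$.
\end{corollary}

\begin{proof}
Suppose not. Then the fraction is at most $\eta/2$, so at least half of the columns have at most an $\eta$ fraction of such entries. Let $\mu$ be uniform on $x_1,\ldots,x_m$, and let $v_\cR^{(j)}$ be the average obtained when column $j$ supplies the labels. The distribution of $\cR$ does not depend on $j$, so Theorem~\ref{th:weak} gives
\[
\E\Big[\frac1m\sum_j\|v_\cR^{(j)}\|\Big]\geq2\gamma^2.
\]
On the other hand, the rows of $H$ are orthogonal, so every region satisfies
$\sum_j\|v_\cR^{(j)}\|^2=\frac1m\sum_{i:x_i\in\cR}\|x_i\|^2\leq1$.
By Cauchy--Schwarz, the expectation above is at most $m^{-1/2}\leq\gamma^2$, a contradiction.
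\end{proof}

\section{Future work}

Several questions remain:
\begin{itemize}
\item Can a polynomial-time learner tolerate noise rate $\eps\gamma^{0.99}$? A first step would be to improve the exponent $C$ in Theorem~\ref{th:poly}, which we did not try to optimize.
\item Without a margin assumption, the method of Kearns and Li~\cite{KL} tolerates a noise rate of about $(\log d)/d$ at constant error. Can this be improved by a similar factor? Our polynomial suppresses the noise only approximately, which is not enough when the margin is exponentially small.
\item Servedio's result also covers margins in other norms. Is there an analogue of Theorem~\ref{th:main} for weighted majority votes, where $w$ is bounded in $\ell_1$ and $x$ in $\ell_\infty$?
\item Our weak learner reads the entire weighted sample. How much faster can it be made with quantum access to the data, in combination with Quantum SmoothBoost~\cite{IW}?
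\end{itemize}

\end{document}
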